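# On the Necessity of Wald's Condition for Monte Carlo Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

With missing data, the Monte Carlo log likelihood hypoconverges almost surely if the importance weights have an integrable envelope (Geyer, 1994). We ask whether this Wald-type condition is needed, assuming a compact parameter space and weights continuous in the parameter. The answer depends on the sampler, and independent sampling is the worst case. The condition is necessary for every reversible geometrically ergodic chain. For a reversible chain whose moves have no atoms, it is necessary for all models if and only if the chain of accepted states has a spectral gap. A capacity inequality settles the question for all irreducible chains.

On the other hand, a model admits some sampler under which the unmodified Monte Carlo likelihood converges if and only if its exact likelihood is continuous. Ordinary algorithms show the effect. Take a $d$-dimensional normal location model for the missing data, an observation density of order $|x|^{-\beta}$ with $\beta>0$, and an importance distribution with polynomial tails. Independent sampling requires $\beta>d$, and sends the estimate to infinity if $\beta<d$. Gaussian random walk Metropolis, with the same stationary distribution, gives convergence exactly when $\beta>d-2$.

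## 1 Monte Carlo Likelihood with Missing Data

### 1.1 Models and Samplers

Consider a family of joint densities $f_\theta(x,y)$ in which $y$ has been observed and $x$ is missing. The missing data lie in a standard Borel space $S$ with dominating measure $\mu$. Choose an importance distribution $\pi$, not a point mass, whose density $g$ is positive wherever some $f_\theta(\cdot,y)$ is. Put $w_\theta(x)=f_\theta(x,y)/g(x)$, and write $\pi(u)=\int u\,d\pi$. The likelihood and its Monte Carlo approximation are

$$L(\theta)=\pi(w_\theta),\qquad L_n(\theta)=\frac1n\sum_{i=0}^{n-1}w_\theta(X_i), \tag{1}$$

where $X_0,X_1,\ldots$ is a Markov chain with stationary distribution $\pi$. When $\pi$ is the conditional distribution of $X$ given $y$ at a fixed parameter value $\psi$, this is, up to a constant factor, the method of Thompson and Guo (1991). We write $\hat\theta_n$ for a global maximizer of $L_n$.

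Throughout, a *model* is a family of nonnegative $\pi$-integrable functions $w_\theta$, indexed by a compact metric space $\Theta$, such that $\theta\mapsto w_\theta(x)$ is finite and continuous for every $x$. A *sampler* is a Markov kernel $P$ that preserves $\pi$ and is irreducible, meaning that each set of positive $\pi$-measure can be reached from each state. A sampler *works* for a model if $\log L_n$ hypoconverges to $\log L$ with probability one (Appendix A.1).

We take $X_0\sim\pi$. The almost sure statements below concern events that ignore any initial segment of the path. They therefore also hold from $\pi$-almost every starting point, and from every starting point if the chain is Harris recurrent.

### 1.2 Wald's Condition

Let $F=\sup_\theta w_\theta$. Following Wald (1949), Geyer (1994) assumed a local integrability condition, which on a compact parameter space amounts to

$$\pi(F)=\int\sup_\theta f_\theta(x,y)\,d\mu(x)<\infty. \tag{2}$$

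He proved that it implies hypoconvergence. He needed no such condition for normalized families without missing data, and he remarked that with missing data one seems to be required. Since (2) does not involve $g$, its failure cannot be repaired by changing the importance distribution. Can it be repaired by changing the sampler?

For independent sampling, the need for an integrable envelope in a uniform strong law is classical (see Talagrand, 1987), and envelope conditions remain in the later theory of Sung and Geyer (2007). Work on dependent sampling has largely asked when uniform laws for independent samples survive dependence (Nobel and Dembo, 1993; Adams and Nobel, 2010). Our question goes the other way: when does dependence produce a uniform law that is false for independent samples?

The closest earlier work is that of Levental (1988), who obtained uniform laws for Harris chains by cutting the path into regeneration blocks. Theorem 1 is a version of his approach and serves here as a tool. It is also known that slow mixing changes the behavior of rare events. Roberts et al. (2006) relate the extremal index to geometric ergodicity, and Dedecker et al. (2019) show how the Borel–Cantelli property for nested sets can fail in slowly mixing chains. Those results concern whether rare sets are visited. In (1) the length of the visits matters as well, since a chain that visits a set less often must stay longer.

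Theorem 2 identifies the samplers for which (2) is necessary, and Theorem 3 the models for which some sampler works. Theorem 4 finds the exact gain from random walk Metropolis in a location model, and Theorem 5 shows how slow a sampler must be to achieve a given gain. As far as we know, these four results are new.

### 1.3 Tours

Given a set $C$ with $\pi(C)>0$, let $\tau=\min\{i\ge1:X_i\in C\}$. When $X_0\in C$, we call $X_0,\ldots,X_{\tau-1}$ a *tour*, and we write

$$T(u)=\sum_{i<\tau}u(X_i).$$

Let $\Pr_C$ and $E_C$ denote probability and expectation restricted to the event $X_0\in C$, without normalization. Kac's formula says that

$$E_C\sum_{i<\tau}\Phi(X_i,X_{i+1},\ldots)=E\,\Phi(X_0,X_1,\ldots) \tag{3}$$

for nonnegative $\Phi$. In particular $E_CT(u)=\pi(u)$ and $E_C\tau=1$.

We call $C$ an *anchor* if there are $m\ge1$ and $\delta>0$ such that

$$P^m(x,\cdot)\ge\delta\,\pi(\,\cdot\mid C),\qquad x\in C. \tag{4}$$

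Every sampler has an anchor (Meyn and Tweedie, 2009, Theorem 5.2.1).

## 2 Likelihood Convergence

### 2.1 An Exact Criterion

Define

$$Z=\sup_\theta T(w_\theta),\qquad W=E_CZ.$$

Wald's integral is $\pi(F)=E_CT(\sup_\theta w_\theta)$, so $W\le\pi(F)$. The two differ only in the order of a sum and a supremum.

**Theorem 1** *Fix a model, a sampler, and a set $C$ with $\pi(C)>0$.*

(a) *If $W<\infty$, then $L$ is continuous and $\sup_\theta|L_n(\theta)-L(\theta)|\to0$ almost surely.*

(b) *If $C$ is an anchor and $W=\infty$, then $\limsup_n\sup_\theta L_n(\theta)=\infty$ almost surely.*

*Hence, for any anchor, the sampler works if and only if $W<\infty$.*

PROOF. (a) Conditionally on $X_0\in C$, the successive tours form a stationary ergodic sequence. Let $\tau_k$ be the time of the $k$th return to $C$. The function $\theta\mapsto T(w_\theta)$ is a random element of the separable Banach space of continuous functions on $\Theta$, and its norm $Z$ is integrable. By (3) its conditional mean is $L/\pi(C)$, so $L$ is continuous.

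The ergodic theorem gives $\tau_k/k\to1/\pi(C)$, and its Banach space version then gives $L_{\tau_k}\to L$ uniformly. For $\tau_k\le n<\tau_{k+1}$, nonnegativity gives

$$\frac{\tau_k}{\tau_{k+1}}L_{\tau_k}\le L_n\le\frac{\tau_{k+1}}{\tau_k}L_{\tau_{k+1}}.$$

Thus uniform convergence has probability at least $\pi(C)$. Since $F$ is finite, the event is shift invariant, and it has probability one.

(b) Let $\sigma_1$ be the first time in $C$, and let $\sigma_{k+1}$ be the first time in $C$ strictly after $\sigma_k+m$. Fix $K>0$. Let $B_k$ be the event that $X_{\sigma_k+m}\in C$ and the tour starting at that time has $Z>Kk$. This event is determined by time $\sigma_{k+1}$. By (4), its conditional probability given the path up to $\sigma_k$ is at least $\delta\Pr_C(Z>Kk)$. These bounds have infinite sum, so by Lévy's conditional Borel–Cantelli lemma infinitely many $B_k$ occur.

There are at most $(m+1)k$ visits to $C$ before $\sigma_{k+1}$, so the ergodic theorem gives $\liminf_k k/\sigma_{k+1}\ge\pi(C)/(m+1)$. On $B_k$ we have $\sup_\theta L_{\sigma_{k+1}}(\theta)>Kk/\sigma_{k+1}$. Since $K$ is arbitrary, (b) follows.

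Uniform convergence to a continuous $L$ implies hypoconvergence of the logarithms. In case (b), compactness provides $n_k\to\infty$ and $\theta_k\to\theta$ with $L_{n_k}(\theta_k)\to\infty>L(\theta)$, which contradicts hypoconvergence. □

For independent sampling the whole space is an anchor, and $W=\pi(F)$. So whenever independent sampling works, every sampler works. In case (b), $\hat\theta_n$ lies infinitely often outside any given subset of $\Theta$ on which the weights have an integrable envelope, because $L_n$ stays bounded on such a subset.

REMARK. The criterion also decides the double sampling method of Gelfand and Carlin (1993). There the approximant is $\log L_n-\log c_n$, where $c_n$ is an average of the form (1), for a second model on $\Theta$, that estimates a normalizer $c$. Suppose $c$ is positive and bounded above, and the two chains are independent. Then the approximant hypoconverges almost surely if and only if the first sampler works.

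Indeed, $-\log c_n$ hypoconverges by the proof of Theorem 1 of Geyer (1994), and in case (a) the continuous convergence of $\log L_n$ preserves this. In case (b), fix a path of the first chain and choose $n_k\to\infty$ and $\theta_k$ with $L_{n_k}(\theta_k)\to\infty$. Fatou's lemma gives $\liminf_k c_{n_k}(\theta_k)<\infty$ almost surely, so the approximant is unbounded along this sequence.

### 2.2 Samplers That Need Wald's Condition

Fix an anchor $C$. For $x\notin C$, let $1-e(x)$ be the probability that the chain started at $x$ is at $x$ again before it enters $C$. Irreducibility implies $e(x)>0$. For $A$ disjoint from $C$, put

$$\nu(A)=\int_Ae\,d\pi,\qquad \operatorname{cap}(A)={\Pr}_C(\text{the tour visits }A).$$

For a reversible sampler, the Dirichlet form is $\mathcal E(u)=\frac12E\{u(X_1)-u(X_0)\}^2$. Let $a(x)=1-P(x,\{x\})$. The *jump chain* is obtained by deleting immediate repetitions from the path. Its stationary distribution is $a\,d\pi/\pi(a)$ and its Dirichlet form is $\mathcal E/\pi(a)$ (see Deligiannidis and Lee, 2018). It therefore has a spectral gap, by which we mean a gap at the right end of the spectrum, exactly when there is a $K<\infty$ such that

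$$\inf_{b\in\mathbb R}\pi\big(a(u-b)^2\big)\le K\,\mathcal E(u)\quad\text{for all bounded }u. \tag{5}$$

**Theorem 2** *For any sampler and anchor, the following are equivalent.*

(a) *Every model for which the sampler works satisfies Wald's condition (2).*

(b) *There is a $\kappa>0$ such that $\operatorname{cap}(A)\ge\kappa\,\nu(A)$ for all $A$ disjoint from $C$.*

*If the sampler is reversible, they are equivalent to*

(c) *There is a $K<\infty$ such that $\nu(u^2)\le K\,\mathcal E(u)$ for all bounded $u$ vanishing on $C$.*

*If the sampler is reversible and $P(x,\{x'\})=0$ whenever $x'\ne x$, they are equivalent to*

(d) *The jump chain has a spectral gap.*

*When (b) fails, there is a model on $[0,1]$, with weights infinitely differentiable in $\theta$ and a unique maximum likelihood estimate $\hat\theta$, such that $\hat\theta_n\to\hat\theta$ has probability one under the sampler and probability zero under independent sampling from $\pi$.*

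The hypothesis for (d) covers every Metropolis–Hastings algorithm whose proposal distributions have no atoms.

PROOF. Let $N(x)$ be the number of visits of the tour to $x$. If the tour arrives at a point $x\notin C$ for the first time, then, given the past, $N(x)$ is geometric on $\{1,2,\ldots\}$ with success probability $e(x)$. Thus $e(x)N(x)$ has conditional mean one and second moment at most two. It is at least $1/2$ with probability at least $1/2$, because no value of $N(x)$ has probability above $e(x)$.

*(b) implies (a).* We have $Z\ge F(x)N(x)$ for every $x$. Let $A_t=\{x\notin C:F(x)>te(x)\}$. Considering the first point of $A_t$ visited by the tour gives

$${\Pr}_C(Z>t/2)\ge\tfrac12\operatorname{cap}(A_t)\ge\tfrac12\kappa\,\nu(A_t).$$

Integrating over $t>0$ yields $\pi(F1_{S\setminus C})\le4W/\kappa$. Also $Z\ge F(X_0)$, so $\pi(F1_C)\le W$. Theorem 1 now gives (a).

*(a) implies (b).* For $A$ disjoint from $C$, let $Y_A=\max_{x\in A}e(x)N(x)$. Let $I_i$ indicate that $i<\tau$ and that $X_i$ is a point of $A$ not visited earlier. The conditional moments above give

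$$E_CY_A^2\le E_C\sum_iI_i\,e(X_i)^2N(X_i)^2\le2E_C\sum_iI_i\,e(X_i)N(X_i)=2E_CT(e1_A)=2\nu(A).$$

Since $Y_A=0$ unless the tour visits $A$, the Cauchy–Schwarz inequality gives

$$E_CY_A\le\{2\nu(A)\operatorname{cap}(A)\}^{1/2}. \tag{6}$$

Suppose (b) fails. Choose $A_1,A_2,\ldots$ with $\nu(A_j)>0$ and $\operatorname{cap}(A_j)\le4^{-j-1}\nu(A_j)$. Since $\tau$ is integrable,

$$\nu(A_j)\le\pi(A_j)\le E_C(\tau;\ \text{the tour visits }A_j)\to0.$$

Pass to a subsequence for which $\sum_{k>j}\nu(A_k)\le\nu(A_j)/2$, and remove from each set all the later ones. The sets are now disjoint, and $2\operatorname{cap}(A_j)\le4^{-j}\nu(A_j)$. Put $v_j=e1_{A_j}/\nu(A_j)$. Then $\pi(v_j)=1$, while (6) gives

$$E_C\max_xv_j(x)N(x)\le2^{-j}.$$

Take a refining sequence of finite partitions of $A_j$ that separates points. A tour is finite, so along this sequence the maximum of $T(v_j1_D)$ over the cells $D$ eventually equals $\max_xv_j(x)N(x)$. It is dominated by the integrable variable $T(v_j)$. We can therefore fix a partition for which

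$$E_C\max_DT(v_j1_D)\le2^{1-j}.$$

List the functions $v_j1_D$, for all $j$ and all cells, as $z_1,z_2,\ldots$. Let $b_1,b_2,\ldots$ be smooth nonnegative functions with maximum one and disjoint supports in $(0,1/2)$. Define

$$w_\theta(x)=1+3\theta+\sum_kb_k(\theta)z_k(x),\qquad0\le\theta\le1. \tag{7}$$

For each $x$ at most one $z_k(x)$ is nonzero, so $w_\theta(x)$ is smooth in $\theta$. For each $\theta$ at most one $b_k(\theta)$ is nonzero, so $W\le4+\sum_j2^{1-j}<\infty$ and the sampler works. But $F\ge\sum_jv_j$, so $\pi(F)=\infty$. Thus (a) fails.

This model also proves the last assertion. We have $L\le7/2$ on $[0,1/2]$ and $L=L_n=1+3\theta$ on $[1/2,1]$, so $\hat\theta=1$. By Theorem 1, $\hat\theta_n\to1$ under the sampler, whereas $\hat\theta_n<1/2$ infinitely often under independent sampling. To realize (7) as a missing data problem, let $\mu=\pi$, let $Y$ be binary with $f_\theta(x,1)=w_\theta(x)/4$ and $f_\theta(x,0)=1-L(\theta)/4$, and observe $y=1$. Then $\pi$ is the conditional distribution of $X$ at $\psi=0$.

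*(b) is equivalent to (c).* If (c) holds, the function $h_A$ of Lemma 1 in the appendix gives $\nu(A)\le\nu(h_A^2)\le K\operatorname{cap}(A)$. For the converse we use the truncation argument of Maz'ya (1985). For integer $k$ put

$$u_k=\min\{(|u|-2^k)_+,\,2^k\},\qquad U_k=\{|u|\ge2^{k+1}\}.$$

Since $\sum_k|u_k(x)-u_k(x')|\le|u(x)-u(x')|$, we have $\sum_k\mathcal E(u_k)\le\mathcal E(u)$. Lemma 1 gives $\mathcal E(u_k)\ge4^k\operatorname{cap}(U_k)$. Hence

$$\nu(u^2)\le\sum_k4^{k+2}\nu(U_k)\le16\,\mathcal E(u)/\kappa.$$

*(d) implies (c).* If $u$ vanishes on $C$, the Cauchy–Schwarz inequality shows that the left side of (5) is at least $\pi(au^2)\,\pi(a1_C)/\pi(a)$. Since $e\le a$, (c) follows. This step holds for every reversible sampler.

*(c) implies (d).* When moves have no atoms, a state once left is almost surely never revisited, so $e=a$ off $C$. Given $u$, let $v=u-\pi(u1_C)/\pi(C)$. By (4) and the triangle inequality in $L^2$,

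$$2\delta\,\pi(v^21_C)\le E\{u(X_m)-u(X_0)\}^2\le2m^2\mathcal E(u).$$

Also $\mathcal E(v1_{S\setminus C})\le2\mathcal E(u)+4\pi(v^21_C)$. By (c),

$$\pi(av^2)\le\pi(v^21_C)+K\,\mathcal E(v1_{S\setminus C}),$$

and the right side is at most a constant times $\mathcal E(u)$. This is (5). □

**Corollary 1** *A reversible geometrically ergodic sampler works if and only if (2) holds. The same is true of every independence Metropolis–Hastings sampler, geometrically ergodic or not.*

PROOF. It suffices to verify (5). In the first case $P$ has a spectral gap (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001), and $a\le1$. In the second case let $\varrho\ge a$ be the probability of acceptance. Deligiannidis and Lee (2018; Lemma 3 of the 2016 preprint) show that $P(x,dx')\ge\varrho(x)\varrho(x')\pi(dx')$. This gives $\mathcal E(u)\ge\pi(\varrho)\inf_b\pi(\varrho(u-b)^2)$. □

### 2.3 Models for Which Some Sampler Works

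We now fix the model and the importance distribution, and allow the sampler to vary.

**Theorem 3** *A model has a sampler that works if and only if $L$ is continuous.*

*More precisely, suppose $L$ is continuous, and let $P$ be a reversible sampler such that $P(x,A)>0$ for all $x$ whenever $\pi(A)>0$. There is a symmetric function $\epsilon(x,x')\in(0,1]$ such that the following reversible sampler works: from $x$, draw $x'$ from $P(x,\cdot)$, move there with probability $\epsilon(x,x')$, and otherwise stay at $x$.*

Independent sampling is one choice of $P$. Metropolis–Hastings with an everywhere positive proposal density is another.

PROOF. Necessity is contained in Theorem 1. Suppose $L$ is continuous. The functions

$$\pi(w_\theta1_{\{F>t\}})=L(\theta)-\pi(w_\theta1_{\{F\le t\}})$$

are continuous in $\theta$ and decrease to zero as $t\to\infty$. By Dini's theorem they do so uniformly. Choose $0<t_0<t_1<\cdots$, tending to infinity, such that $S_0=\{F\le t_0\}$ has positive measure and the sets $S_j=\{t_{j-1}<F\le t_j\}$ satisfy

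$$\sup_\theta\pi(w_\theta1_{S_j})\le2^{-j},\qquad j\ge1. \tag{8}$$

Set $\epsilon_0=1$. If $\pi(S_j)=0$, set $\epsilon_j=1$ and ignore $S_j$, which is almost surely never visited.

For the remaining $j\ge1$, let $P_j$ be the kernel on $S_j$ obtained from $P$ by rejecting all moves out of $S_j$. It is reversible and irreducible with respect to $\pi_j=\pi(\cdot\mid S_j)$. The weights are bounded by $t_j$ on $S_j$. By Theorem 1(a) and bounded convergence, there is an $n_j$ such that the stationary $P_j$ chain satisfies

$$E\sup_\theta\frac1{n_j}\sum_{i<n_j}w_\theta(X_i)\le\sup_\theta\pi_j(w_\theta)+2^{-j}. \tag{9}$$

Put $\epsilon_j=\min\{1,2^{-j}/(n_jt_j)\}$. For $x\in S_j$ and $x'\in S_k$, let $\epsilon(x,x')$ be one if $j=k$ and $\min(\epsilon_j,\epsilon_k)$ otherwise. The resulting kernel $P'$ is reversible and irreducible. From now on the chain has kernel $P'$, and $C=S_0$.

Define

$$H_j(i)=1\{X_i,\ldots,X_{i+n_j-1}\in S_j\}\ \sup_\theta\frac1{n_j}\sum_{k=i}^{i+n_j-1}w_\theta(X_k).$$

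For $x\in S_j$ and $A\subset S_j$ we have $P'(x,A)\le P_j(x,A)$. So $EH_j(0)$ is at most $\pi(S_j)$ times the left side of (9), and (8) gives $EH_j(0)\le2^{1-j}$.

Let $J$ be a maximal interval of times that the tour spends in $S_j$. All but at most $2n_j$ of its elements belong to exactly $n_j$ subintervals of $J$ of length $n_j$. Hence

$$\sup_\theta\sum_{i\in J}w_\theta(X_i)\le\sum_{i\in J}H_j(i)+2n_jt_j.$$

Each such interval ends with an exit from $S_j$. Summing over the intervals and applying (3) gives

$$W\le t_0+\sum_{j\ge1}\big\{EH_j(0)+2n_jt_j\Pr(X_0\in S_j,\ X_1\notin S_j)\big\}.$$

The last probability is at most $\epsilon_j$, so $W\le t_0+4$. Theorem 1(a) applies. □

REMARK. The sampler has to depend on the model if there are infinitely many disjoint sets $A_j$ of positive measure. Given a sampler and an anchor, let $V_j=T(1_{A_j})/\pi(A_j)$. Then $E_CV_j=1$ and $\Pr_C(V_j>0)\le\pi(A_j)\to0$. After passing to a subsequence, $E_C(V_j;\ V_k=0\text{ for all }k>j)\ge1/2$ for every $j$. Consequently $E_C\sup_jV_j/j\ge\sum_j1/(2j)=\infty$. Taking $z_j=1_{A_j}/(j\pi(A_j))$ in (7) gives a continuous likelihood for which this sampler fails.

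REMARK. The negative half of the theorem applies to variance components. Let $X\sim N(0,\sigma^2I)$ with $0<\sigma\le s$, and let $f(y\mid x)$ be free of $\sigma$, bounded, continuous, and positive at $x=0$. Discarding the point $x=0$, the weights extend continuously by $w_0=0$, but $L(\sigma)\to f(y\mid0)>0$ as $\sigma\to0$. So for every importance distribution, every sampler, and every $s>0$, we have $\limsup_n\sup_{0<\sigma\le s}L_n(\sigma)=\infty$ almost surely. Treating $X/\sigma$ as the missing data removes this difficulty.

## 3 Random Walk Metropolis

### 3.1 The Critical Exponent

The sampler of Theorem 3 was designed for its model. We now show that a standard algorithm can also work where independent sampling fails. We write $\lesssim$ for inequality up to a positive constant factor and $\asymp$ for such inequality in both directions.

Let $S=\mathbb R^d$, let $\varphi$ be the standard normal density, and suppose

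$$f_\theta(x,y)=\varphi(x-\theta)f(y\mid x),\qquad f(y\mid x)\asymp(1+|x|)^{-\beta},\qquad g(x)\asymp(1+|x|)^{-d-\alpha}, \tag{10}$$

with $\alpha,\beta>0$. The parameter space is $\mathbb R^d\cup\{\infty\}$, with $w_\infty=0$. For example, $\pi$ may be a multivariate $t$ distribution with $\alpha$ degrees of freedom, and $y$ may consist of $\beta$ coordinates of a measurement with distribution $N(X,(1+|X|^2)I)$.

Consider the Metropolis algorithm for $\pi$ whose increments have a symmetric density $q$. We say that it has *index* $\gamma=2$ if $q$ has finite variance and is bounded away from zero near the origin. It has index $\gamma\in(0,2)$ if $q(z)\asymp(1+|z|)^{-d-\gamma}$.

**Theorem 4** *For the model (10), the following hold.*

(a) *Independent sampling works if and only if $\beta>d$. If $\beta<d$, it gives $|\hat\theta_n|\to\infty$ almost surely.*

(b) *Random walk Metropolis of index $\gamma$ works if and only if $\beta>d-\gamma$.*

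(c) *Suppose $\beta>d-\gamma$, and $L$ has a unique maximizer $\hat\theta$ at which its Hessian is nonsingular. Then under random walk Metropolis $\hat\theta_n\to\hat\theta$ almost surely, and $\sqrt n(\hat\theta_n-\hat\theta)$ converges in law to a centered normal distribution.*

PROOF. (a) We have $F(x)\asymp(1+|x|)^{d+\alpha-\beta}$, so (2) holds exactly when $\beta>d$. If $\beta<d$, choose $s$ with $1/(d+\alpha-\beta)<s<1/\alpha$. The probability that $\max_{i<n}|X_i|\le n^s$ is at most $\exp(-cn^{1-s\alpha})$ for some $c>0$, which is summable. So almost surely, for large $n$,

$$\sup_\theta L_n(\theta)\ge\frac1n\max_{i<n}F(X_i)\gtrsim n^{s(d+\alpha-\beta)-1}\to\infty.$$

On each bounded set of $\theta$ the weights are bounded, so $|\hat\theta_n|\to\infty$.

(b) The open unit ball $C$ is an anchor (Appendix A.3). For $j\ge0$ write

$$R=2^j,\qquad G_j=\{R\le|x|<2R\},\qquad\Lambda_j=(j+1)^2R^{(\gamma-d)_+}.$$

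Tile $\mathbb R^d$ with congruent cubes of diameter less than one, and call their nonempty intersections with $G_j$ the cells of $G_j$. Let $\bar u$ be the Lebesgue average of $u$ over $C$. Appendix A.3 proves that, uniformly in $j$, in the cells $D$ of $G_j$, and in $u\in L^2(\pi)$,

$$\pi\big((u-\bar u)^21_{G_j}\big)\lesssim R^\gamma\,\mathcal E(u), \tag{11a}$$

$$\pi\big((u-\bar u)^21_D\big)\lesssim\Lambda_j\,\mathcal E(u), \tag{11b}$$

$$\operatorname{cap}(G_j)\asymp R^{-\alpha-\gamma}. \tag{11c}$$

Suppose $\beta\le d-\gamma$. A tour that visits $G_j$ has $Z\gtrsim R^{d+\alpha-\beta}\ge R^{\alpha+\gamma}$. By (11c), $t\Pr_C(Z\ge t)$ does not tend to zero as $t\to\infty$. Hence $W=\infty$.

Suppose $\beta>d-\gamma$. Let $M_j$ be the maximum of $T(1_D)$ over the cells of $G_j$. The sum over all cubes of the supremum of $\varphi(\cdot-\theta)$ on the cube is bounded in $\theta$. Therefore

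$$\sup_\theta T(w_\theta1_{G_j})\lesssim R^{d+\alpha-\beta}M_j.$$

Fix an integer $p\ge2$. By (11b) and Lemma 2 in the appendix,

$$E_CM_j^p\le\sum_DE_CT(1_D)^p\lesssim\Lambda_j^{p-1}\pi(G_j)\lesssim\Lambda_j^pR^{-\alpha}.$$

Hölder's inequality and (11c) give

$$E_CM_j\le(E_CM_j^p)^{1/p}\operatorname{cap}(G_j)^{1-1/p}\lesssim\Lambda_jR^{-\alpha-\gamma+\gamma/p}.$$

Since $F$ is bounded on $C$, we conclude that

$$W\lesssim1+\sum_{j\ge0}(j+1)^2\,2^{j\{(d-\gamma)_+-\beta+\gamma/p\}}.$$

We have $\beta>(d-\gamma)_+$, so the sum is finite for large $p$.

(c) Consistency follows from uniform convergence. Let $v$ be any linear combination of the components of $\nabla w_\theta$ at $\hat\theta$. Then $|v(x)|\lesssim\exp(-|x|^2/4)$, and $\pi(v)=0$ because $\nabla L(\hat\theta)=0$. Apply the Cauchy–Schwarz inequality on $C$ and on each $G_j$, using (13) below for $C$ and (11a) for $G_j$. This gives

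$$|\pi(vu)|=|\pi(v(u-\bar u))|\lesssim\mathcal E(u)^{1/2}.$$

By the Kipnis–Varadhan theorem and the Cramér–Wold device, $\sqrt n\,\nabla L_n(\hat\theta)$ has a centered normal limit.

For $\theta$ near $\hat\theta$, the second derivatives of $w_\theta(x)$ are continuous in $\theta$ and uniformly bounded. The Banach space ergodic theorem therefore gives $\nabla^2L_n\to\nabla^2L$ uniformly near $\hat\theta$. Expanding the equation $\nabla L_n(\hat\theta_n)=0$ about $\hat\theta$ completes the proof. □

### 3.2 How Slow the Sampler Must Be

The further the envelope is from being integrable, the longer the tours of a working sampler must be.

**Theorem 5** *Let $C$ be an anchor and let $p>1$. If the sampler works and $E_C\tau^p<\infty$, then $\pi(F^{1-1/p})<\infty$. For no $p$ can the exponent $1-1/p$ be increased.*

PROOF. Put $r=1-1/p$. Since $F(X_i)\le Z$ throughout the tour, (3) and Hölder's inequality give

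$$\pi(F^r)\le E_C(\tau Z^r)\le(E_C\tau^p)^{1/p}W^r<\infty.$$

For sharpness, take Theorem 4 with $d=3$, $\gamma=2$ and $1<\beta<3$, so that the sampler works. Lemma 2 and (11a) give $E_CT(1_{G_j})^p\lesssim R^{2(p-1)-\alpha}$ for integer $p$, and Hölder's inequality extends this to real $p\ge1$. Since $\tau=1+\sum_jT(1_{G_j})$, Minkowski's inequality gives $E_C\tau^p<\infty$ if $\alpha>2(p-1)$. However, $\pi(F^s)=\infty$ for $s\ge\alpha/(3+\alpha-\beta)$. This threshold tends to $1-1/p$ as $\alpha\downarrow2(p-1)$ and $\beta\downarrow1$. □

## 4 Discussion

Wald's condition is the exact requirement for reversible samplers that mix geometrically. When the sampler may be chosen freely, the exact requirement is continuity of the likelihood. For a model that has a continuous likelihood but violates Wald's condition, replacing a working Markov chain by exact independent draws destroys almost sure convergence.

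The proofs show why. An isolated draw far out in the tail carries a large weight, and the maximization finds the parameter value that exploits it. A random walk reaches the tail less often, and when it does, it spreads its visits over many points, which no single parameter value can exploit together. Delay alone is of no use, as the independence sampler shows. The chain has to keep moving within a region that it rarely enters. The heavy-tailed proposals that speed up convergence to stationarity (Jarner and Roberts, 2007) can accordingly shrink the range of $\beta$ in Theorem 4.

These results concern almost sure convergence of the whole likelihood surface and of its global maximizer. They do not say that a slow chain estimates $L(\theta)$ more accurately at a fixed $\theta$, and the negative results do not rule out a consistent local maximizer. Theorem 3 is an existence theorem, since the $n_j$ come from a limit theorem with no rate. We have not treated convergence in probability, adaptive samplers, or weights that are only semicontinuous.

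## A Appendix

### A.1 Standard Definitions and Results

Functions $l_n$ on a metric space *hypoconverge* to $l$ if, at every $\theta$, we have $\limsup l_n(\theta_n)\le l(\theta)$ for all sequences $\theta_n\to\theta$, and $\liminf l_n(\theta_n)\ge l(\theta)$ for at least one. On a compact space this implies that all cluster points of maximizers of $l_n$ maximize $l$ (see the appendix of Geyer, 1994).

A stationary irreducible chain is ergodic. The transformation that an ergodic system induces on a set of positive measure preserves the conditional measure and is ergodic, which is the property of tours used in Theorem 1. For a stationary ergodic sequence in a separable Banach space with integrable norm, the averages converge to the mean almost surely in norm. See Krengel (1985) for the last two results.

The theorem of Kipnis and Varadhan (1986) concerns a stationary ergodic reversible chain and a function $v\in L^2(\pi)$ with mean zero. If $\pi(vu)^2\le K\mathcal E(u)$ for some $K$ and all $u\in L^2(\pi)$, then $n^{-1/2}\sum_{i<n}v(X_i)$ has a centered normal limit.

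### A.2 Capacities and Occupation Times

The next two lemmas are the Dirichlet principle and a consequence of Kac's moment formula (see Fitzsimmons and Pitman, 1999). We include proofs in the present notation. The sampler is reversible, and inner products and norms are those of $L^2(\pi)$, so $\mathcal E(u)=\langle u,(I-P)u\rangle$.

**Lemma 1** *Let $A$ be disjoint from $C$. Let $h_A(x)$ be the probability that the chain started at $x$ is in $A$ before it is in $C$, counting time zero. Then $\operatorname{cap}(A)=\mathcal E(h_A)\le\mathcal E(u)$ for every bounded $u$ equal to one on $A$ and zero on $C$.*

PROOF. The function $(I-P)h_A$ vanishes off $A\cup C$ and has integral zero. Hence

$$\mathcal E(h_A)=\int_A(I-P)h_A\,d\pi=\int_CPh_A\,d\pi=\operatorname{cap}(A).$$

Also $\langle u-h_A,(I-P)h_A\rangle=0$, so $\mathcal E(u)=\mathcal E(h_A)+\mathcal E(u-h_A)$. □

**Lemma 2** *Let $D$ be disjoint from $C$, and suppose $\pi(u^21_D)\le\Lambda\,\mathcal E(u)$ for all $u\in L^2(\pi)$ vanishing on $C$. Then $E_CT(1_D)^p\le p!\,\Lambda^{p-1}\pi(D)$ for every integer $p\ge1$.*

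PROOF. Let $Q=1_{S\setminus C}P1_{S\setminus C}$ be the kernel killed on $C$. For nonnegative $v\in L^2(\pi)$ vanishing off $D$ and for $0<s<1$, put $u=\sum_{i\ge0}s^iQ^iv$. Then $u$ vanishes on $C$, and

$$\|u1_D\|\,\|v\|\ge\langle u,v\rangle=(1-s)\|u\|^2+s\,\mathcal E(u)\ge\frac s\Lambda\|u1_D\|^2.$$

Letting $s\uparrow1$ shows that the operator $\Gamma=1_D(\sum_{i\ge0}Q^i)1_D$ has norm at most $\Lambda$. Now

$$T(1_D)^p\le p!\sum_{i_1\le\cdots\le i_p<\tau}1_D(X_{i_1})\cdots1_D(X_{i_p}).$$

By the Markov property and (3), applying $E_C$ to the sum gives $\langle1_D,\Gamma^{p-1}1_D\rangle\le\Lambda^{p-1}\pi(D)$. □

### A.3 Estimates for the Random Walk

Choose $\eta>0$ such that $q$ is bounded away from zero on $\{|z|\le\eta\}$. On any fixed ball, $g$ is bounded above and away from zero, so accepted moves of length at most $\eta$ within the ball have density bounded away from zero. A fixed number of such moves has density bounded away from zero between any two points of the ball. Thus the sampler is irreducible and the unit ball is an anchor. Its Dirichlet form is

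$$\mathcal E(u)=\frac12\iint\min\{g(x),g(x')\}\,q(x-x')\{u(x)-u(x')\}^2\,dx\,dx'.$$

We prove (11) by the usual method of chaining Poincaré inequalities over balls. For a ball $B$ of radius $r\ge1$,

$$\iint_{B\times B}\{u(x)-u(x')\}^2\,dx\,dx'\lesssim r^{d+\gamma}\iint_{B\times B}q(x-x')\{u(x)-u(x')\}^2\,dx\,dx'. \tag{12}$$

If $\gamma<2$, this follows from the lower bound on $q$. If $\gamma=2$, let $k=\lceil2r/\eta\rceil$ and $x_i=x+i(x'-x)/k$. Then

$$\{u(x)-u(x')\}^2\le k\sum_{i<k}\{u(x_i)-u(x_{i+1})\}^2.$$

Each linear map $(x,x')\mapsto(x_i,x_{i+1})$ has Jacobian $k^{-d}$, and it takes $B\times B$ into pairs of points of $B$ at distance at most $\eta$. Changing variables gives (12), since $k^{d+2}\lesssim r^{d+2}$.

Write $u_B$ for the Lebesgue average of $u$ over $B$. If $B\subset B(0,\rho)$, then $g\gtrsim\rho^{-d-\alpha}$ on $B$, and (12) gives

$$\int_B(u-u_B)^2\,dx\lesssim r^\gamma\rho^{d+\alpha}\,\mathcal E(u). \tag{13}$$

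For any ball $B'\subset B$ of radius at least $r/4$, it follows that

$$(u_{B'}-u_B)^2\lesssim r^{\gamma-d}\rho^{d+\alpha}\,\mathcal E(u). \tag{14}$$

Let $B^*=B(0,4R)$. Apply (14) with $\rho=r$ to consecutive balls $B(0,2^i)$, $0\le i\le j+2$. The square roots of the bounds form a geometric series, so

$$(u_{B^*}-\bar u)^2\lesssim R^{\gamma+\alpha}\,\mathcal E(u). \tag{15}$$

Since $g\lesssim R^{-d-\alpha}$ on $G_j$, (15) and (13) for $B^*$ imply (11a).

For (11b), choose $z\in D$, so that $D\subset B(z,1)$. Apply (14) with $\rho=4R$ along the balls $B(z,1),B(z,2),\ldots,B(z,R),B^*$. There are $j+1$ steps, and in each of them $r^{\gamma-d}\lesssim R^{(\gamma-d)_+}$. Together with (15) and (13) for $B(z,1)$, this gives

$$\int_{B(z,1)}(u-\bar u)^2\,dx\lesssim\Lambda_jR^{d+\alpha}\,\mathcal E(u).$$

Multiplying by $R^{-d-\alpha}$ proves (11b).

Finally, (11a) applied to $h_{G_j}$ and Lemma 1 give $R^{-\alpha}\asymp\pi(G_j)\lesssim R^\gamma\operatorname{cap}(G_j)$. This is the lower bound in (11c). The upper bound is trivial for $j=0$. For $j\ge1$, apply Lemma 1 to $u(x)=\min\{1,(2|x|/R-1)_+\}$. A pair of points contributes to $\mathcal E(u)$ only if one of them has norm above $R/2$. Hence

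$$\operatorname{cap}(G_j)\le\pi(\{|x|>R/2\})\int q(z)\min(1,4|z|^2/R^2)\,dz\lesssim R^{-\alpha-\gamma}.$$

## References

Adams, T. M. and Nobel, A. B. (2010) Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.*, **38**, 1345–1367.

Dedecker, J., Merlevède, F. and Rio, E. (2019) Criteria for Borel–Cantelli lemmas with applications to Markov chains and dynamical systems. arXiv:1904.01850.

Deligiannidis, G. and Lee, A. (2018) Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.*, **28**, 2309–2334. Preprint arXiv:1606.08373.

Fitzsimmons, P. J. and Pitman, J. (1999) Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stoch. Process. Appl.*, **79**, 117–134.

Gelfand, A. E. and Carlin, B. P. (1993) Maximum-likelihood estimation for constrained- or missing-data models. *Canad. J. Statist.*, **21**, 303–311.

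Geyer, C. J. (1994) On the convergence of Monte Carlo maximum likelihood calculations. *J. R. Statist. Soc.* B, **56**, 261–274. Also Technical Report No. 571 (1992), School of Statistics, University of Minnesota.

Jarner, S. F. and Roberts, G. O. (2007) Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scand. J. Statist.*, **34**, 781–815.

Kipnis, C. and Varadhan, S. R. S. (1986) Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Commun. Math. Phys.*, **104**, 1–19.

Krengel, U. (1985) *Ergodic Theorems.* Berlin: de Gruyter.

Levental, S. (1988) Uniform limit theorems for Harris recurrent Markov chains. *Probab. Theory Relat. Fields*, **80**, 101–118.

Maz'ya, V. G. (1985) *Sobolev Spaces.* Berlin: Springer-Verlag.

Meyn, S. P. and Tweedie, R. L. (2009) *Markov Chains and Stochastic Stability*, second edition. Cambridge: Cambridge University Press.

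Nobel, A. B. and Dembo, A. (1993) A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.*, **17**, 169–172.

Roberts, G. O. and Rosenthal, J. S. (1997) Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.*, **2**, 13–25.

Roberts, G. O., Rosenthal, J. S., Segers, J. and Sousa, B. (2006) Extremal indices, geometric ergodicity of Markov chains, and MCMC. *Extremes*, **9**, 213–229.

Roberts, G. O. and Tweedie, R. L. (2001) Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.*, **38A**, 37–41.

Sung, Y. J. and Geyer, C. J. (2007) Monte Carlo likelihood inference for missing data models. *Ann. Statist.*, **35**, 990–1011.

Talagrand, M. (1987) The Glivenko–Cantelli problem. *Ann. Probab.*, **15**, 837–870.

Thompson, E. A. and Guo, S. W. (1991) Evaluation of likelihood ratios for complex genetic models. *IMA J. Math. Appl. Med. Biol.*, **8**, 149–169.

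Wald, A. (1949) Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.*, **20**, 595–601.
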